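# Conflicting Objectives in Vertical Federated Learning with Local Optimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which local optimizers let Flexible Vertical Federated Learning (Flex-VFL) minimize a convex training loss, and at what cost. Running several iterations on one mini-batch makes each party reweight the samples in its own way, so the parties pursue different objectives. As a result, every fixed optimizer supported by Flex-VFL, other than a single SGD step, diverges almost surely on some noiseless least squares problem with two samples and two features. This holds at every learning rate and every batch size $B$. We then give matching upper and lower bounds for tuned learning rates within the constraint of the original analysis. On noiseless least squares with condition number $\kappa$, local iterations raise the round complexity from $\Theta(\kappa\log\frac1\epsilon)$ to $\Theta((\kappa+\kappa^{3/2}/B)\log\frac1\epsilon)$. On smooth convex problems, the stochastic error after $R$ rounds is of order $B^{-1/4}R^{-1/2}$ instead of $B^{-1/2}R^{-1/2}$. Finally, we give an anchored extension that removes both penalties with no extra communication.

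## I. Introduction

In *Vertical Federated Learning* (VFL), several organizations hold different features of the same samples and train one model without pooling their data. In *Horizontal Federated Learning* (HFL), they hold different samples instead. A VFL party needs embeddings from the other parties to compute a gradient. To save communication, many algorithms exchange embeddings for one mini-batch and reuse them for several local iterations [1]–[4].

Flex-VFL, due to Castiglia, Wang, and Patterson [1], lets each party choose its own local optimizer and run it at its own speed. Its analysis bounds the average squared gradient norm, provided that each learning rate is scaled to the party's speed and optimizer. However, when the parties' features are strongly correlated, a small gradient says little about the loss.

Flex-VFL describes optimizers through the gradient weights of FedNova [5]. In HFL, those weights were introduced to show that heterogeneous local training minimizes the wrong objective, and to correct this by normalization. This suggests three questions. *What objective do the parties in Flex-VFL minimize? Which local optimizers can be trusted to fit data that the model represents exactly? If the others need smaller learning rates, how many rounds does that cost?*

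We find that the parties need not share an objective. A local optimizer discounts the samples on which its own party's loss has high curvature, and different parties discount differently. They then keep undoing each other's corrections, which can push the model steadily uphill.

Our contributions are the following.

1. We show that a single SGD step is the only fixed local optimizer in the Flex-VFL class that is safe on all noiseless least squares problems (Theorem 1).
2. We identify one number per optimizer, its *look-ahead*, and find its stability threshold up to a constant factor. This gives the tight round complexity on noiseless least squares (Theorem 2).
3. We find the convergence rate on smooth convex problems, and show that the linear speedup in the batch size is lost. The expected loss can grow without bound even when every assumption of [1] holds (Theorem 3).
4. We give Anchored Flex-VFL, which recovers the rates of SGD and improves on them when the parties are weakly coupled (Theorem 4).

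Section II reviews related work, and Sections III and IV describe the model and the algorithm. Section V contains the analysis, Section VI the extension, and Section VII our conclusions. Proofs are in the Appendix.

## II. Related Work

Several works bound gradient norms for VFL with local iterations [1]–[4]. Liu et al. [2] observed experimentally that many local iterations can prevent convergence, and proposed a proximal term as a remedy. We show that two iterations suffice for failure, with or without that term. Zindari et al. [6] prove that local steps help in weakly coupled games. Their stochastic gradients are unbiased at every local step, which is not the case when a mini-batch is reused.

The bias of local training is better understood in HFL. Charles and Konečný [7] describe local training on quadratics by a polynomial in the local Hessian, and we borrow this description. Wang [8] computes the exact worst-case bias of such filters and shows that it vanishes only for constant ones. That bias is proportional to the clients' gradients at the optimum, so it disappears on noiseless data. Glasgow et al. [9] give sharp convex bounds for local SGD, and Theorem 3 plays that role for VFL. Charles and Rush [10] show that averaged local updates need not form a gradient field.

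Two further works are close to our mechanism. Agarwal et al. [11] show that reusing a mini-batch on an *unpartitioned* convex Lipschitz problem preserves the stochastic error $O(1/\sqrt{BR})$. Lorenz et al. [12] study the Kaczmarz method when its update directions differ from the data rows. At $B=1$, our mean dynamics on least squares have this form.

We know of no earlier result showing that local iterations worsen the convergence rate of VFL by an unbounded factor, nor of matching bounds on that factor.

## III. System Model and Problem Formulation

Party $k\in\{1,\dots,K\}$ owns the block $\theta_k$ of the model $\Theta=(\theta_1,\dots,\theta_K)$. A server with trainable parameters counts as one more party. The objective is
$$F(\Theta)=\frac1N\sum_{i=1}^N l_i(\Theta).$$
A mini-batch $\mathcal B=(i_1,\dots,i_B)$ consists of independent uniform indices, and $l_{\mathcal B}$ is its average loss. We write $\nabla_k$ for the gradient in block $k$, $\Theta_{-k}$ for the other blocks, and $t_+=\max\{t,0\}$.

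**Assumption 1 (Smoothness and convexity).** Each $l_i$ is convex with an $L$-Lipschitz gradient. The minimum $F^*$ is attained at a point $\Theta^*$ with $\|\Theta^0-\Theta^*\|\le D$, where $\Theta^0$ is the initial model.

**Assumption 2 (Bounded variance).** $\mathbb E\|\nabla l_{\mathcal B}(\Theta)-\nabla F(\Theta)\|^2\le\sigma^2$ for all $\Theta$.

**Assumption 3 (Noiseless least squares).** The losses are $l_i(\Theta)=\frac12(\langle a^i,\Theta\rangle-y^i)^2$, with $y^i=\langle a^i,\Theta^*\rangle$ and $\|a^i\|^2\le L$. Moreover, $H=\frac1N\sum_i a^ia^{i\top}\succeq\mu I$ for some $\mu>0$. We set $\kappa=L/\mu$.

Assumptions 1 and 2 are those of [1], with convexity added. Assumption 3 is an alternative to Assumption 2. It describes linear embeddings that the server adds together.

## IV. Algorithm

In round $r$ of Flex-VFL, the parties draw a fresh mini-batch $\mathcal B^r$ and exchange its embeddings at the current model $\Theta^r$. Party $k$ then starts from $\theta^0=\theta_k^r$ and runs $\tau$ local iterations:
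$$\theta^t=\theta^0-\sum_{s<t}\alpha_{t,s}\,g^s,\qquad g^s=\nabla_k l_{\mathcal B^r}(\theta^s,\Theta^r_{-k}).\tag{1}$$
It sets $\theta_k^{r+1}=\theta^\tau$. The count $\tau$ and the weights $\alpha_{t,s}\ge0$ may depend on $k$ and $r$, but not on the mini-batches. We call their choice a *schedule*, and we call the schedule *fixed* if it does not depend on $r$.

The optimizers of [1], with learning rate $\eta$, are:

- **Classical SGD:** $\alpha_{t,s}=\eta$.
- **SGD with local momentum** $\rho\in[0,1)$: $\alpha_{t,s}=\eta(1+\rho+\dots+\rho^{t-s-1})$.
- **Proximal updates** with parameter $\nu\in[0,1/\eta]$: $\alpha_{t,s}=\eta(1-\eta\nu)^{t-s-1}$.

Let $T_t=\sum_{s<t}\alpha_{t,s}$. We define the *effective step* $\gamma$ and the *look-ahead* $c$ by
$$\gamma=T_\tau,\qquad c=\frac1\gamma\sum_{t<\tau}\alpha_{\tau,t}T_t .$$
We allow any weights with $\gamma>0$ and $T_t\le\gamma$ for all $t$, so that $0\le c\le\gamma$. The look-ahead measures how far from $\theta^0$ the gradients are evaluated. If $c=0$, the round is a single SGD step.

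We write $\gamma_k^r$ and $c_k^r$ for party $k$ in round $r$. The learning rate constraint of [1, Theorem 1] implies
$$\gamma_k^r\le\frac1{16L}.\tag{2}$$

## V. Analysis

We first show that $\gamma$ and $c$ capture the behavior of an optimizer.

**Lemma 1.** *(a) The three optimizers above satisfy $c\ge\gamma/9$ whenever $\tau\ge2$.*

*(b) Under Assumption 1 and (2), for all $t\le\tau$,*
$$\|\theta^t-\theta^0+T_tg^0\|\le\tfrac{16}{15}\gamma L\,T_t\|g^0\|.\tag{3}$$

*(c) There is a polynomial $q$, with $q(0)=\gamma$ and $q'(0)=-\gamma c$, such that $\theta^\tau=\theta^0-q(X)g^0$ whenever the local loss is quadratic with Hessian $X$. Under (2), we have $\frac{13}{14}\gamma\le q\le\gamma$ on $[0,L]$, and for $\|X\|,\|Y\|\le L$,*
$$\|q(X)-q(Y)+\gamma c(X-Y)\|\le\tfrac17\gamma c\|X-Y\|.\tag{4}$$

The proof is in Appendix A.

Under Assumption 3, let $x=\Theta-\Theta^*$ and let $H_{\mathcal B}$ be the Hessian of $l_{\mathcal B}$. Let $Q_{\mathcal B}$ be the block diagonal matrix with blocks $q_k((H_{\mathcal B})_{kk})$, where $q_k$ is party $k$'s polynomial. One round maps $x$ to $x^+=x-Q_{\mathcal B}H_{\mathcal B}x$. The indices in $\mathcal B$ are exchangeable, so
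$$\mathbb E[x^+\mid x]=x-\frac1N\sum_{i=1}^N Q^ia^i\langle a^i,x\rangle,\qquad Q^i=\mathbb E[Q_{\mathcal B}\mid i_1=i].\tag{5}$$
This answers our first question. With one feature per party, party $k$ takes, in expectation, a gradient step on its own objective $\frac1N\sum_iQ^i_k\,l_i$. All of these objectives are minimized at $\Theta^*$. Even so, their combination can repel the model from $\Theta^*$.

**Theorem 1.** *Consider two parties, any batch size, and any fixed schedule with $c_1>0$. For every $L>0$, there is a problem satisfying Assumption 3, with two samples and one feature per party, on which*
$$\liminf_{r\to\infty}\frac1r\ln F(\Theta^r)>0\quad\text{almost surely}.$$

The proof is in Appendix B. It uses only $q_1(0),q_2(0)>0$ and $q_1'(0)<0$. The theorem therefore still holds if each party's total update is multiplied by a positive constant, as in FedNova normalization.

The vertical partition is essential. On noiseless data, a gradient step on the whole model with $\eta\le2/L$ never increases the distance to $\Theta^*$, however often the mini-batch is reused.

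We next locate the stability threshold.

**Theorem 2.** *Consider schedules that satisfy (2).*

*(a) Suppose that Assumption 3 holds, the schedule is fixed, and $\max_kc_k\le B/(3L\sqrt\kappa)$. Let $\gamma_{\min}$ and $\gamma_{\max}$ be the smallest and largest effective steps. Then*
$$\mathbb E\|x^r\|^2\le\frac{14\gamma_{\max}}{13\gamma_{\min}}\Big(1-\tfrac{13}{14}\mu\gamma_{\min}\Big)^r\|x^0\|^2.$$

*For every $L>0$ and $\kappa\ge120$, there is a two-party problem satisfying Assumption 3, with $x^0\neq0$, on which the following hold for every $B$.*

*(b) For every fixed schedule with $c_1\ge32B/(L\sqrt\kappa)$, the norm $\|\mathbb Ex^r\|$ grows exponentially.*

*(c) For every schedule with $c_1^r\ge\gamma_1^r/9$ in all rounds,*
$$\|\mathbb Ex^r\|\ge\Big(1-\min\Big\{\frac1{4\kappa},\frac{288B}{\kappa^{3/2}}\Big\}\Big)^r\|x^0\|.$$

The proof is in Appendix C. If every $c_k$ is zero, part (a) applies for all $\kappa$, which is the converse of Theorem 1. Since $c_k\le\gamma_k$, part (a) also applies to any optimizers with $\gamma_k=\min\{1/(16L),\,B/(3L\sqrt\kappa)\}$. Together with part (c), this gives the following.

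**Corollary 1.** *Suppose that the speeds are fixed, and that some party runs at least two iterations per round of SGD, momentum, or proximal updates. Let $\kappa\ge120$ and $\epsilon\le1/2$. With the best learning rates satisfying (2), the worst-case number of rounds needed under Assumption 3 to reach $\mathbb E\|x^r\|^2\le\epsilon\|x^0\|^2$ is*
$$\Theta\Big(\Big(\kappa+\frac{\kappa^{3/2}}B\Big)\log\frac1\epsilon\Big).$$

**Effect of heterogeneous speeds:** One party with two local iterations already incurs the full penalty. Part (c) allows the learning rates and speeds to vary across both parties and rounds, so decay and warm-up do not remove it. The penalty disappears only when $B$ reaches order $\sqrt\kappa$.

**Effect of heterogeneous optimizers:** Worst-case stability is governed by the largest look-ahead in the system. Momentum and proximal terms only move $c/\gamma$ within $[1/9,1]$. Giving all parties the same optimizer does not help, because they apply it to different features.

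We now turn to general convex losses. Here we scale the learning rates so that all parties have the same effective step. This makes each rate inversely proportional to the party's total gradient weight, in line with the tuning advice of [1].

**Theorem 3.** *Consider schedules with $\gamma_k^r=\gamma^r\le1/(16L)$ for all $k$.*

*(a) Suppose that Assumptions 1 and 2 hold and that $\gamma^r=\gamma\le1/(16L(1+\ln R))$. Then, for arbitrary time-varying speeds and optimizers,*
$$\frac1R\sum_{r<R}\mathbb E F(\Theta^r)-F^*\le\frac{4D^2}{\gamma R}+8\gamma\sigma^2+20\gamma^3L^2\sigma^2R.\tag{6}$$

*Now let $0<\sigma\le LD$, and let $B$ be arbitrary.*

*(b) For every $R$, there is a three-party problem satisfying Assumptions 1 and 2 with the following property. For every schedule with $c_1^r\ge\gamma^r/9$, and every convex combination $\hat\Theta$ of $\Theta^0,\dots,\Theta^R$ with deterministic weights,*
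$$\mathbb EF(\hat\Theta)-F^*\ge\max\Big\{\frac{LD^2}{80R},\ \frac1{1300}\sqrt{\frac{L\sigma D^3}R}\Big\}.$$

*(c) For every fixed three-party schedule with $c_1>0$, there is a problem satisfying Assumptions 1 and 2 on which, for all $r$,*
$$\mathbb EF(\Theta^r)-F^*\ge\frac\gamma8\Big(\frac{c_1L\sigma}{840}\Big)^2r.$$

The proof is in Appendix D. Part (c) shows that the last term of (6) is necessary. It does not contradict [1], because the gradient stays small while the loss grows.

Choosing $\gamma=\min\{1/(16L(1+\ln R)),\sqrt{D/(L\sigma R)}\}$ in (6) gives the rate.

**Corollary 2.** *Let the variance of a single sample's gradient be at most $s^2$, so that $\sigma=s/\sqrt B$, and suppose $\sigma\le LD$. The best worst-case error over the schedules and outputs of Theorem 3(b) is of order*
$$\frac{LD^2}R+\frac{\sqrt{LsD^3}}{B^{1/4}\sqrt R},$$
*up to a factor $1+\ln R$ in the first term only.*

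One SGD step per round achieves $O(LD^2/R+sD/\sqrt{BR})$ [13]. Take $L=D=s=1$. To reach error $\epsilon$ in $\tilde O(1/\epsilon)$ rounds, batches of size $O(1/\epsilon)$ suffice for SGD, while Flex-VFL needs size $\tilde\Omega(1/\epsilon^2)$.

## VI. Anchored Extension

The bias in one round is small, and the damage comes from its accumulation. We therefore give each party an *anchor* $z_k$ that accumulates only the first gradient of each round, which is unbiased. Local training then decides where the next such gradient is evaluated.

**Algorithm 1: Anchored Flex-VFL.** Set $z_k=\theta_k^0$ for all $k$. In each round $r=0,\dots,R-1$:

1. Draw $\mathcal B^r$ and exchange its embeddings at $\Theta^r$.
2. If $r\ge1$, each party sets $z_k\leftarrow z_k-\gamma\nabla_kl_{\mathcal B^r}(\Theta^r)$.
3. Each party runs any optimizer on
$$\varphi_k(\theta)=l_{\mathcal B^r}(\theta,\Theta^r_{-k})+\frac1{2\gamma}\|\theta-z_k\|^2,$$
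and takes as $\theta_k^{r+1}$ any point $\theta$ with
$$\gamma\|\nabla\varphi_k(\theta)\|\le\tfrac14\|\theta-z_k\|.\tag{7}$$

The output is $\bar\Theta=\frac1R\sum_{r=1}^R\Theta^r$.

The messages have the same form and size as in Flex-VFL. The design combines optimistic gradient steps [14], [15] with the relative error test of Solodov and Svaiter [16]. Jiang et al. [17] use a related stabilization in HFL.

Let $\delta$ be a constant such that, for every mini-batch and all $\Theta,\Theta'$,
$$\sum_k\big\|\nabla_kl_{\mathcal B}(\theta'_k,\Theta_{-k})-\nabla_kl_{\mathcal B}(\Theta)-\nabla_kF(\Theta')+\nabla_kF(\Theta)\big\|^2\le\delta^2\|\Theta'-\Theta\|^2.\tag{8}$$
Assumption 1 always allows $\delta=2L$. A much smaller value is possible when the parties are weakly coupled and the mini-batches have similar curvature.

**Theorem 4.** *Suppose that Assumption 1 holds and $\gamma\delta\le1/4$.*

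*(a) Under Assumption 2, $\ \mathbb EF(\bar\Theta)-F^*\le\dfrac{D^2}{2\gamma R}+\dfrac{16}3\gamma\sigma^2$.*

*(b) Under Assumption 3, if $\gamma\le B/(32L)$, then $\ \mathbb EF(\bar\Theta)\le\dfrac1R\Big(\dfrac3{2\gamma\mu}+\dfrac14\Big)F(\Theta^0)$.*

*(c) Gradient descent on $\varphi_k$, started at $z_k$ with step $(L+1/\gamma)^{-1}$, satisfies (7) at every iteration $t\ge(1+\gamma L)\ln(5+4\gamma L)$.*

The proof is in Appendix E. With $\gamma=1/(32L)$ and restarts, part (b) halves the expected loss every $O(\kappa)$ rounds, for every batch size.

By part (c), two local iterations suffice when $\gamma\le1/(8L)$. If every party completes at least $\tau\ge2$ iterations before each timeout, tuning $\gamma$ in part (a) gives the error
$$O\Big(\Big(\delta+\frac{L\log\tau}\tau\Big)\frac{D^2}R+\frac{sD}{\sqrt{BR}}\Big).$$
Up to constants, this is never worse than the bound for one SGD step per round. Its first term is smaller when $\delta\ll L$ and $\tau$ is large.

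## VII. Conclusion

We showed that local optimizers give the parties in Flex-VFL conflicting objectives, and that only the single SGD step avoids the resulting instability. We found the cost of this conflict on noiseless least squares and on smooth convex problems, and removed it with one extra vector per party.

These are worst-case results, and we report no experiments. They do not rule out the gains observed in [1] on particular datasets. Our rate lower bounds assume (2), and those of Theorem 3 also use three parties with equal effective steps. The convex rate for two parties with identical optimizers remains open.

## Appendix

Throughout, $\Delta$ denotes the change in a quantity over one round. Expectations of one-round changes are conditional on all earlier rounds.

### A. Proof of Lemma 1

**(a)** In all three cases $\alpha_{t,s}=b_{t-s}$, where $b_j/j$ is nonincreasing. Let $J,J'$ be independent, with $\Pr(J=j)=\Pr(J'=j)=b_j/\gamma$ for $1\le j\le\tau$. Since $T_t=b_1+\dots+b_t$, we have $c/\gamma=\Pr(J+J'\le\tau)$.

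The ratio $T_t/(1+\dots+t)$ is nonincreasing. Hence $J$ is stochastically no larger than it would be with $b_j=j$, and
$$\frac c\gamma\ge\frac{\sum_{j+j'\le\tau}jj'}{\binom{\tau+1}2^2}=\frac{\binom{\tau+2}4}{\binom{\tau+1}2^2}=\frac16\Big(1-\frac2{\tau(\tau+1)}\Big)\ge\frac19 .$$

**(b)** Let $M=\max_{t<\tau}\|g^t\|$. By smoothness and (1), $\|g^t-g^0\|\le\gamma LM\le M/16$. Thus $M\le\frac{16}{15}\|g^0\|$, and so $\|g^t-g^0\|\le\frac{16}{15}\gamma L\|g^0\|$. Substituting this in (1) gives (3).

**(c)** Here $g^t=g^0-X\sum_{s<t}\alpha_{t,s}g^s$. Let $A=(\alpha_{t,s})_{t,s<\tau}$, which is strictly lower triangular, and let $w=(\alpha_{\tau,t})_{t<\tau}$. Solving the recursion gives
$$q(h)=\sum_{j\ge0}(-h)^j\,w^\top A^j\mathbf 1 .$$
We have $w^\top\mathbf 1=\gamma$ and $w^\top A\mathbf 1=\gamma c$. Since $A\mathbf 1\le\gamma\mathbf 1$ entrywise, $0\le w^\top A^j\mathbf 1\le\gamma c\,\gamma^{j-1}$ for $j\ge1$.

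Inequality (4) now follows from $\|X^j-Y^j\|\le jL^{j-1}\|X-Y\|$ and $\sum_{j\ge2}j\,16^{1-j}=\frac{31}{225}<\frac17$. Taking $Y=0$ gives $\gamma(1-\frac87ch)\le q(h)\le\gamma$ on $[0,L]$, where $ch\le1/16$. ∎

### B. Proof of Theorem 1

Let $m=1-\varepsilon$, and take the two samples
$$a=\sqrt2\,\big(\sqrt{h_1},\,-m\sqrt{h_2}\big),\qquad b=\big(\sqrt{h_1},\,-\sqrt{h_2}\big).$$
We choose $h_1,h_2\in(0,L/4]$ and then $\varepsilon\in(0,1/4]$ below. The samples are linearly independent, so $u=\langle a,x\rangle/\sqrt2$ and $v=-\langle b,x\rangle$ are coordinates, and $F=(2u^2+v^2)/4$. Choose $\Theta^*$ so that initially $u=v=1$.

Let $p$ be the fraction of copies of $a$ in the mini-batch. It has mean $1/2$ and is not constant. Put
$$\lambda_1=h_1\,q_1\big(h_1(1+p)\big),\qquad\lambda_2=h_2\,q_2\big(h_2(2pm^2+1-p)\big).$$
By Lemma 1(c),
$$\begin{aligned}\Delta u&=-2p(\lambda_1+m^2\lambda_2)\,u+(1-p)(\lambda_1+m\lambda_2)\,v,\\ \Delta v&=2p(\lambda_1+m\lambda_2)\,u-(1-p)(\lambda_1+\lambda_2)\,v.\end{aligned}$$
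For small $h_1,h_2$ we have $0<\lambda_k\le1/4$ for all $p$ and $\varepsilon$. Then $u$ and $v$ stay nonnegative. Adding the two equations gives
$$\Delta(u+v)=\varepsilon\lambda_2\big(2pm\,u-(1-p)v\big).\tag{9}$$

Let $U_k=\mathbb E[2p\lambda_k]$ and $V_k=\mathbb E[(1-p)\lambda_k]$. Since $q_1'(0)<0$, we can fix $h_1$ so that $q_1$ is strictly decreasing on $[0,2h_1]$. Then $\mathbb E[(2p-1)\lambda_1]<0$, which means $U_1/V_1<2$.

As $h_2\to0$, we have $U_2/V_2\to2$. We can therefore fix $h_2$ and $\omega\in(0,1)$ such that, at $\varepsilon=0$,
$$\frac{V_2}{V_1+V_2}<\omega<\frac{U_2}{U_1+U_2}.$$

Define $\ell=u+v-\varepsilon\omega v$. Then
$$\mathbb E\Delta\ell=\varepsilon\Big[\big(mU_2-\omega(U_1+mU_2)\big)u+\big(\omega(V_1+V_2)-V_2\big)v\Big].$$
Both coefficients inside the bracket are positive at $\varepsilon=0$ and continuous in $\varepsilon$. So there is $\beta>0$ such that $\mathbb E\Delta\ell\ge\beta\varepsilon\ell$ for all small $\varepsilon$.

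By (9) and $|\Delta v|\le u+v$, we also have $|\Delta\ell|\le\frac32\varepsilon(u+v)\le2\varepsilon\ell$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$\mathbb E\,\Delta\ln\ell\ge\beta\varepsilon-4\varepsilon^2 .$$
Fix $\varepsilon$ small enough that this is positive. The increments of $\ln\ell$ are bounded, so the strong law for martingale differences gives $\liminf_r\frac1r\ln\ell^r>0$ almost surely. Finally, $F\ge\ell^2/8$. ∎

### C. Proof of Theorem 2

**(a)** Let $\bar Q=\mathbb EQ_{\mathcal B}=\frac1N\sum_iQ^i$, $P=\bar Q^{-1}$, and $c=\max_kc_k$. By Lemma 1(c), the $k$-th blocks of $Q_{\mathcal B}$ and $\bar Q$ lie between $\frac{13}{14}\gamma_kI$ and $\gamma_kI$.

Replacing one sample changes $H_{\mathcal B}$ by at most $L/B$ in norm. Applying (4) to each block gives
$$\|P(Q^i-\bar Q)\|\le\frac{14}{13}\cdot\frac87\cdot\frac{cL}B\le\frac{16}{39\sqrt\kappa}.$$
By (5), the Cauchy–Schwarz inequality, and $\mu\|x\|^2\le x^\top Hx$,
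$$\mathbb E\langle Px,Q_{\mathcal B}H_{\mathcal B}x\rangle\ge x^\top Hx-\frac{16}{39\sqrt\kappa}\|x\|\sqrt{L\,x^\top Hx}\ge\frac{23}{39}x^\top Hx .$$
Write $\|x\|_P^2=x^\top Px$. Since $H_{\mathcal B}^2\preceq LH_{\mathcal B}$,
$$\mathbb E\|Q_{\mathcal B}H_{\mathcal B}x\|_P^2\le\tfrac{14}{13}\gamma_{\max}L\,x^\top Hx\le\tfrac7{104}x^\top Hx .$$
As $\frac{46}{39}-\frac7{104}>1$, we obtain
$$\mathbb E\|x^+\|_P^2\le\|x\|_P^2-x^\top Hx\le\big(1-\tfrac{13}{14}\mu\gamma_{\min}\big)\|x\|_P^2 .$$
Iterating and converting back to the Euclidean norm proves (a).

**The instance for (b) and (c).** Let $h=L/5$, $\varepsilon=\sqrt{30/\kappa}\le1/2$, and $m=1-\varepsilon$. Take the three samples
$$a=\sqrt{2h}\,(1,-m,0),\qquad b^\pm=\sqrt h\,(1,-1,\pm\sqrt3).$$
Party 1 holds the first feature and party 2 holds the other two. All squared norms are at most $L$.

The matrix $\frac3{2h}H$ consists of the scalar block $3$ and a $2\times2$ block with determinant $\varepsilon^2$ and trace at most $4$. Hence $H\succeq\frac{h\varepsilon^2}6I=\frac L\kappa I$.

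Choose $\Theta^*$ so that $x^0=(v,0)$, where $v=\big(\frac{1+m^2}{1+m},1\big)$. The problem is invariant under negating the third coordinate, so that coordinate of $\bar x=\mathbb Ex^r$ stays zero. By (5), the other two coordinates satisfy
$$\begin{aligned}\Delta\bar x_1&=-\tfrac{2h}3\big[p_{1a}(\bar x_1-m\bar x_2)+p_{1b}(\bar x_1-\bar x_2)\big],\\ \Delta\bar x_2&=\tfrac{2h}3\big[m\,p_{2a}(\bar x_1-m\bar x_2)+p_{2b}(\bar x_1-\bar x_2)\big].\end{aligned}\tag{10}$$
Here $p_{ja}$ is the ratio of the $j$-th coordinates of $Q^aa$ and $a$. The ratio $p_{jb}$ is defined in the same way, and by symmetry it is equal for $b^+$ and $b^-$.

For party 1, replacing $b^\pm$ by $a$ in the mini-batch raises the local curvature by $h/B$. Lemma 1(c) gives
$$0<p_{1a}\le p_{1b}\le\gamma_1,\qquad p_{1b}-p_{1a}\ge\frac{6\gamma_1c_1h}{7B}.\tag{11}$$

For party 2, let $Y$ be the contribution of samples $i_2,\dots,i_B$ to its local Hessian. By symmetry, $\mathbb Eq_2(Y)$ is diagonal. Its first entry $\bar q$ lies in $[\frac{13}{14}\gamma_2,\gamma_2]$. If $w$ is party 2's part of sample $i_1$, then (4) gives
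$$\Big\|\mathbb Eq_2\big(Y+\tfrac1Bww^\top\big)w-\mathbb Eq_2(Y)w+\frac{\gamma_2c_2}B\|w\|^2w\Big\|\le\frac{\gamma_2c_2}{7B}\|w\|^3 .$$
For sample $a$, the vector $w$ lies along the first axis and $\|w\|^2\le2h$. For $b^\pm$, we have $\|w\|^2=4h$, and the first entry has magnitude $\|w\|/2$. With $\chi=\gamma_2c_2h/B\le\gamma_2/80$, it follows that
$$0<\bar q-\tfrac{36}7\chi\le p_{2b}\le\bar q-\tfrac{20}7\chi\le\bar q-\tfrac{16}7\chi\le p_{2a}\le\gamma_2.\tag{12}$$

Write (10) as $\bar x^{r+1}=M_r\bar x^r$. By (2), (11), and (12), every entry of the $2\times2$ matrix $M_r$ is positive. We have $v_1-mv_2=\frac\varepsilon{1+m}$ and $v_1-v_2=-\frac{m\varepsilon}{1+m}$. So (12) gives $(M_rv)_2\ge v_2$, and (11) gives $(M_rv)_1=(1+\zeta_r)v_1$, where
$$\zeta_r=\frac{2h\varepsilon\,(mp_{1b}-p_{1a})}{3(1+m^2)}\ge\frac{2h\varepsilon}{3(1+m^2)}\,\gamma_1^r\Big(\frac{6c_1^rh}{7B}-\varepsilon\Big).\tag{13}$$

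**(b)** Here $\frac{6c_1h}{7B}\ge\frac{192}{35\sqrt\kappa}>\varepsilon$, so $\zeta_r>0$. The matrix $M=M_r$ is positive, so $M^2v>v$ in both coordinates. Hence $M^rv$ grows exponentially.

**(c)** Dropping the positive term in (13) and using (2) gives $\zeta_r\ge-\frac23h\gamma_1^r\varepsilon^2\ge-\frac1{4\kappa}$.

Alternatively, substitute $c_1^r\ge\gamma_1^r/9$ and use $\gamma\big(\frac{2h\gamma}{21B}-\varepsilon\big)\ge-\frac{21B\varepsilon^2}{8h}$, which holds for all $\gamma$. This gives $\zeta_r\ge-\frac74B\varepsilon^3\ge-288B\kappa^{-3/2}$.

Thus $M_rv\ge\big(1-\min\{\frac1{4\kappa},288B\kappa^{-3/2}\}\big)v$ entrywise in every round. Positive matrices preserve entrywise inequalities, so (c) follows by induction. ∎

### D. Proof of Theorem 3

**(a)** Let $\beta=\gamma L$. In round $r$, write $g=\nabla l_{\mathcal B^r}(\Theta^r)$, $G=\|\nabla F(\Theta^r)\|$, $f_r=F(\Theta^r)-F^*$, and $d_r=\|\Theta^r-\Theta^*\|$. By (3),
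$$\Theta^{r+1}=\Theta^r-\gamma(g+e),\qquad\|e\|\le\tfrac{16}{15}\beta\|g\|.$$
We have $G^2\le\mathbb E\|g\|^2\le G^2+\sigma^2$ and $G^2\le2Lf_r$. Smoothness and convexity then give
$$\begin{aligned}\mathbb Ef_{r+1}&\le f_r-\gamma G^2+2\beta\gamma(G^2+\sigma^2)\le f_r-\tfrac78\gamma G^2+2\beta\gamma\sigma^2,\\ \mathbb Ed_{r+1}^2&\le d_r^2-2\gamma f_r+3\beta\gamma d_r(G+\sigma)+2\gamma^2(G^2+\sigma^2)\\&\le d_r^2-\tfrac74\gamma f_r+3\beta\gamma d_r(G+\sigma)+2\gamma^2\sigma^2 .\end{aligned}$$
By Young's inequality,
$$3\beta\gamma d_rG\le\tfrac78\beta\gamma^2(r+1)G^2+\frac{3\beta d_r^2}{r+1},\qquad3\beta\gamma d_r\sigma\le\frac{d_r^2}R+\tfrac94\beta^2\gamma^2\sigma^2R .$$
So $W_r=d_r^2+\beta\gamma rf_r$ satisfies, for $r<R$,
$$\mathbb EW_{r+1}\le\Big(1+\frac{3\beta}{r+1}+\frac1R\Big)W_r-\gamma f_r+2\gamma^2\sigma^2+5\beta^2\gamma^2\sigma^2R .$$
The product of the $R$ factors in parentheses is at most $\exp(3\beta(1+\ln R)+1)\le e^{19/16}<4$. Divide each inequality by the corresponding partial product, take total expectations, and sum. This gives
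$$\frac\gamma4\sum_{r<R}\mathbb Ef_r\le D^2+R\,(2\gamma^2\sigma^2+5\beta^2\gamma^2\sigma^2R),$$
which is (6).

**The instance for (b) and (c).** Each party holds one scalar, and $\Theta^0=0$. Let $h=L/4$ and $u=\theta_1+\theta_2+\theta_3$. For a parameter $0<\lambda\le LD/16$, define
$$\phi(u)=\tfrac h2u_+^2-2\lambda u,\qquad\psi(t)=\int_{-\infty}^{t}\min\{h(t'+D/2)_+,\lambda\}\,dt' .$$
The two sample losses are
$$l_\pm(\Theta)=\phi(u)+\psi(\theta_3)\pm\sigma\sqrt{B/2}\,(\theta_1-\theta_2).$$
They are convex, with smoothness constant $3h+h=L$. The objective $F=\phi(u)+\psi(\theta_3)$ is minimized at $\theta_3=-D/2$ and $\theta_1=\theta_2=D/4+\lambda/h\le D/2$. This point has norm at most $D$.

The gradient noise is $\xi(1,-1,0)$, where $\xi$ is a scaled sum of $B$ random signs with $\mathbb E\xi^2=\sigma^2/2$. So Assumptions 1 and 2 hold. Since $\mathbb E\xi^4\le3(\mathbb E\xi^2)^2$, Hölder's inequality gives $\mathbb E|\xi|\ge\sigma/\sqrt6$.

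We track the linear function $\Phi=5\theta_3-\theta_1-\theta_2=6\theta_3-u$. We have $\phi(u)-\min\phi\ge-\lambda u/6$ and $\psi(t)\ge\lambda(t+D/2)-\lambda^2/(2h)$. Therefore
$$F(\Theta)-F^*\ge\lambda\big(\Phi/6+3D/8\big).\tag{14}$$

Fix a round with effective step $\gamma$. Let $y_k^t$ be party $k$'s displacement after $t$ local iterations. Let $\bar y_k$ and $\pi_k$ be the averages of $y_k^t$ and $(u+y_k^t)_+$ over $t<\tau$, using that party's weights $\alpha_{\tau,t}/\gamma$. Then $\pi_k\ge(u+\bar y_k)_+$. The explicit noise terms of parties 1 and 2 cancel, so
$$\Delta(\theta_1+\theta_2)=\gamma(4\lambda-h\pi_1-h\pi_2),\qquad\gamma(\lambda-h\pi_3)\le\Delta\theta_3\le\gamma(2\lambda-h\pi_3).\tag{15}$$

We now bound the averages $\pi_k$. By (3), $\bar y_k\ge-c_k(g_k^0+|g_k^0|/15)$, and the right side is nonincreasing in $g_k^0$. Suppose that $u\ge0$.

- For party 3, $g_3^0\le hu$. Hence $\pi_3\ge(1-\frac{16}{15}c_3h)u\ge\frac67u$.
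- For party 1, when $\xi<0$ we have $g_1^0\le hu-|\xi|$. Hence $\pi_1\ge\frac{14}{15}c_1|\xi|$ in that case. Since $\xi$ is symmetric, $\mathbb E\pi_1\ge\frac7{15}c_1\mathbb E|\xi|\ge c_1\sigma/6$.

By (15), the next value of $u$ is at most $u+6\gamma\lambda-\frac67\gamma hu_+$, whatever the sign of $u$. This expression is increasing in $u$ and has the fixed point $7\lambda/h$. So $u\le7\lambda/h$ at the start of every round.

Party 3's gradients are always at least $-2\lambda$. Hence $y_3^t\le2\gamma\lambda$ and $h\pi_3\le hu_++\lambda/32$. Substituting in (15),
$$\Delta\Phi\ge\gamma\big(\tfrac34\lambda-5hu_++h\pi_1\big).$$
Treating the cases $u<0$ and $0\le u\le7\lambda/h$ separately, we conclude that
$$\mathbb E\Delta\Phi\ge\tfrac34\gamma\lambda-\gamma\big(35\lambda-c_1L\sigma/24\big)_+ .\tag{16}$$

**(b)** Use $c_1\ge\gamma/9$. Bounding $\gamma$ by (2), or maximizing over $\gamma$, shows that the subtracted term in (16) is at most
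$$\min\Big\{\frac{35\lambda}{16L},\ \frac{66150\,\lambda^2}{L\sigma}\Big\}.$$
Take $\lambda=\max\big\{\frac{LD}{16R},\frac1{260}\sqrt{L\sigma D/R}\big\}$, which is at most $LD/16$. The minimum above is then at most $D/R$. Hence $\mathbb E\Phi(\Theta^r)\ge-D$ for all $r\le R$, and by linearity the same holds at $\hat\Theta$. By (14), the expected error is at least $\lambda D/5$.

**(c)** Take $\lambda=c_1L\sigma/840$, which is at most $LD/16$. The subtracted term in (16) vanishes, so $\mathbb E\Phi(\Theta^r)\ge\frac34\gamma\lambda r$. The claim follows from (14). ∎

### E. Proof of Theorem 4

Let $g^r=\nabla l_{\mathcal B^r}(\Theta^r)$ and $\xi^r=g^r-\nabla F(\Theta^r)$. We draw an extra mini-batch $\mathcal B^R$ for the analysis only. Set $z^1=\Theta^0$ and $z^{r+1}=z^r-\gamma g^r$ for $r\ge1$, so that $\Theta^r$ is computed with anchor $z^r$.

Put $P_r=\|z^r-\Theta^r\|$ and $S_r=\|z^{r+1}-\Theta^r\|$, and note that $S_0=0$. For $r\ge1$, expanding the squares gives
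$$2\gamma\langle g^r,\Theta^r-\Theta^*\rangle=\|z^r-\Theta^*\|^2-\|z^{r+1}-\Theta^*\|^2+S_r^2-P_r^2.\tag{17}$$

Let $\tilde g^r$ have blocks $\nabla_kl_{\mathcal B^{r-1}}(\theta_k^r,\Theta^{r-1}_{-k})$. By (7), $\|z^r-\Theta^r-\gamma\tilde g^r\|\le P_r/4$. By (8) and $\|\Theta^r-\Theta^{r-1}\|\le P_r+S_{r-1}$,
$$\|\tilde g^r-g^r\|\le\delta(P_r+S_{r-1})+\|\xi^{r-1}-\xi^r\|.$$
Therefore $S_r\le\frac12P_r+\frac14S_{r-1}+\gamma\|\xi^{r-1}-\xi^r\|$. By Jensen's inequality,
$$S_r^2\le\tfrac12P_r^2+\tfrac14S_{r-1}^2+4\gamma^2\|\xi^{r-1}-\xi^r\|^2 .$$
Summing over $r=1,\dots,R$ gives $\sum_r(S_r^2-P_r^2)\le\frac{16}3\gamma^2\sum_r\|\xi^{r-1}-\xi^r\|^2$.

The mini-batch $\mathcal B^r$ is independent of $\Theta^r$ and $\xi^{r-1}$. Write $f_r=\mathbb EF(\Theta^r)-F^*$. Summing (17) and using convexity,
$$2\gamma\sum_{r=1}^Rf_r\le\|\Theta^0-\Theta^*\|^2+\frac{16}3\gamma^2\sum_{r=1}^R\big(\mathbb E\|\xi^{r-1}\|^2+\mathbb E\|\xi^r\|^2\big).\tag{18}$$

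**(a)** Substitute $\mathbb E\|\xi^r\|^2\le\sigma^2$ in (18), and apply Jensen's inequality to $\bar\Theta$.

**(b)** Under Assumption 3, $\mathbb E\|\xi^r\|^2\le2Lf_r/B$ and $\|\Theta^0-\Theta^*\|^2\le2f_0/\mu$. With $\gamma\le B/(32L)$, inequality (18) becomes $\frac43\gamma\sum_{r=1}^Rf_r\le(2/\mu+\gamma/3)f_0$. Dividing by $\frac43\gamma R$ gives the claim.

**(c)** The function $\varphi_k$ is $(1/\gamma)$-strongly convex and $(L+1/\gamma)$-smooth. Let $d$ be the distance from $z_k$ to its minimizer, and let $e_t=\exp(-t/(1+\gamma L))$. After $t$ steps, the iterate $\theta$ is within $e_td$ of the minimizer. Hence $\gamma\|\nabla\varphi_k(\theta)\|\le(1+\gamma L)e_td$ and $\|\theta-z_k\|\ge(1-e_t)d$. Condition (7) holds once $e_t\le1/(5+4\gamma L)$. ∎
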